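\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\nor}[1]{\left\| #1 \right\|}
\newcommand{\op}{\operatorname{op}}
\newcommand{\dist}{\operatorname{dist}}

\title[Functional large deviations beyond weight decay]{Functional Large Deviations of Wide Deep ReLU Networks Reach Beyond Weight Decay}
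\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60F10, 68T07, 41A46}
\keywords{Neural Networks, Large Deviations, Representation Cost, Metric Entropy}

\begin{document}

\begin{abstract}
A Gaussian prior on the weights of a neural network is commonly identified with weight decay. We test this identification on the rate function of the functional large deviation principle for wide ReLU networks with LeCun initialization. The two costs agree in the zero-temperature limit, and with one hidden layer they are finite on the same functions. We prove that from three hidden layers on they define different classes of functions. In every dimension $d\ge3$ there is a function with finite rate whose weight-decay cost is infinite at every depth, and whose approximation requires polynomially large Frobenius norms. As a consequence, networks at bounded distance from their Gaussian initialization approximate functions that no bounded-norm networks of any fixed depth can approximate.
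\end{abstract}

\maketitle

\section{Introduction}

Macci, Pacchiarotti, Papagiannouli, Torrisi and Trevisan \cite{MPPTT} proved a functional large deviation principle (LDP) for wide Gaussian networks with Lipschitz activations, including the ReLU. The probability that the rescaled output of a network of width $n$ is uniformly close to a function $f$ behaves like $e^{-nI(f)}$. The rate function $I$ is the penalty that a wide Bayesian network adds to a tempered training loss, and it has been proposed as the natural measure of complexity for such networks \cite{PTZ}. It is known only as a supremum, over finite input sets, of nested variational problems. This description leaves a basic question unanswered: which functions have finite rate?

There is a natural candidate. The negative log-density of a Gaussian prior is the weight-decay penalty, which induces on functions the \emph{representation cost} $R(f)$: the least squared norm of the parameters needed to compute $f$. The functions with finite cost form the standard function spaces attached to ReLU networks of unbounded width \cite{Bach,SESS,OWSS,Chen,OP}. One may expect $I$ and $R$ to be finite on the same functions.

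We show that this is true for shallow networks and false for deep ones. Moreover, no increase in depth lets weight decay make up the difference.

\subsection{Main result and outline of its proof}

Precise definitions are in Section~\ref{sec:notation}. We consider scalar ReLU networks $F_\theta$ on $\cX=[0,1]^d$, of depth $L$ (so with $L-1$ hidden layers), with or without biases. We write $I^{(L)}_T$ for the rate function when all variances are multiplied by a temperature $T>0$. Without biases, $I^{(L)}_1$ is the rate function of \cite{MPPTT}. We write $R^{(L)}$ for the representation cost, and
\[
\cN(\theta):=\prod_{\ell=1}^L\big(1+\|W^{(\ell)}\|^2+|b^{(\ell)}|^2\big)^{1/2}
\]
for the regularized product of the Frobenius norms of the layers.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and set
\[
\kappa_d:=\frac{3(d-1)}{(d+3)(d^2+2d+9)} .
\]
There is a function $f\in C(\cX)$ with the following properties, both with and without biases.
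\begin{enumerate}
\item[(a)] For every depth $L\ge4$ and every $T>0$, one has $I^{(L)}_T(f)<\infty$.
\item[(b)] Let $L'\ge2$ and $0<\kappa<\kappa_d$. If $\eps>0$ is small enough, every network of depth $L'$ and arbitrary widths with $\nor{F_\theta-f}_\infty\le\eps$ satisfies
\[
\cN(\theta)\ge\eps^{-\kappa}.
\]
In particular, $R^{(L')}(f)=\infty$ for every $L'$.
\end{enumerate}
\end{theorem}

The next statement, which is much easier, shows how far the expected correspondence does hold.

\begin{proposition}\label{prop:comparison}
For every $d\ge1$, $L\ge2$, $T>0$ and $f\in C(\cX)$,
\[
T\,I^{(L)}_T(f)\le R^{(L)}(f),\qquad \lim_{T\downarrow0}T\,I^{(L)}_T(f)=R^{(L)}(f).
\]
With one hidden layer, one also has
\[
\sqrt{2R^{(2)}(f)}\le\sqrt{2T\,I^{(2)}_T(f)}+\sqrt{T(d+3)} .
\]
\end{proposition}

Thus the inclusion $\{R^{(L)}<\infty\}\subseteq\{I^{(L)}_T<\infty\}$ always holds. It is an equality for $L=2$, and it is strict at every positive temperature for $L\ge4$ and $d\ge3$. The distinction only appears in the functional LDP, since on a finite input set both costs are finite for every $f$.

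By Gaussian concentration, Theorem~\ref{thm:main} has a consequence that does not mention large deviations.

\begin{corollary}\label{cor:init}
Let $f$ be as in Theorem~\ref{thm:main}, and let $\theta$ be the Gaussian initialization of a network of depth $L\ge4$ and width $n$. There is $r<\infty$ such that, for every $\eps>0$,
\[
\lim_{n\to\infty}P\big(\text{there is $h$ with $|h|\le r$ and $\nor{F_{\theta+h}-f}_\infty<\eps$}\big)=1 .
\]
\end{corollary}

Our normalization is the maximal update parametrization \cite{YH}, in which displacements of bounded norm are the scale of feature learning. The corollary says that the weight-decay spaces, even taken over all depths, miss some of the functions available at this scale.

The proof of Theorem~\ref{thm:main} has three parts.
\begin{enumerate}
\item[(i)] In Section~\ref{sec:finite} we show that a random layer computes a function of the \emph{Euclidean norm} of the previous layer, at a cost that does not depend on the number of neurons involved. If these neurons have disjoint supports, their norm is their sum. A linear readout of unit norm, by contrast, adds $J$ neurons only after dividing them by $\sqrt J$. Using this gain, we store arbitrary bits on a grid of mesh $1/M$, with bounded rate and at amplitude about $M^{-d/2-9/(2(d+2))}$.
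\item[(ii)] In Section~\ref{sec:covering} we show that bounded-norm networks of any fixed depth cannot store arbitrary bits at an amplitude much above $M^{-d/2-6/(d+3)}$, which is smaller by a power of $M$. The exponent does not deteriorate with depth because all the neurons of a layer read the same features, which need to be described only once.
\item[(iii)] The function $f$ stores independent random bits at a sequence of scales. Counting and the Borel--Cantelli lemma conclude the proof, at the end of Section~\ref{sec:covering}.
\end{enumerate}

\subsection{Relation to the literature}

LDPs for deep Gaussian networks were obtained for finitely many inputs in \cite{MPT,Vogel}, and in function spaces in \cite{ABH,MPPTT}. The work \cite{PTZ} interprets the rate function as a learning objective and contrasts this viewpoint with that of reproducing kernel Banach spaces. We are not aware of an earlier result comparing the effective domain of the deep functional rate with the weight-decay spaces.

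Deep representation costs and the related spaces are studied in \cite{Jacot,Chen,POWSS,OP}, and products of Frobenius norms control generalization in \cite{NTS,GRS}. The separations in \cite{OWSS,Chen,POWSS} compare bounded-norm networks with one and with two hidden layers. Here a single depth of the random model is separated from every depth of the bounded-norm model.

The works closest to Corollary~\ref{cor:init} are \cite{DG,MS}. They show that a bound on the distance from a reference matrix can lead to a larger sample complexity than a bound on the norm. Their lower bounds use a growing dimension and specially chosen reference matrices. In our result the dimension and the target are fixed, and the reference point is the usual random initialization.

Several ingredients are classical. The relation between a Gaussian ReLU layer and the Euclidean norm underlies the arc-cosine kernel \cite{CS}. Lemma~\ref{lem:sobolev} is a form of the known embedding of $H^{(d+3)/2}$ into shallow ReLU spaces \cite{Bach,OWSS,MSX}. The ellipsoids of Section~\ref{sec:covering} are finite versions of Chen's neural Hilbert ladders \cite{Chen}. The covering bound that we prove there as a tool builds on Maurey's sampling method \cite{Pisier} and on its refinements in \cite{Makovoz,CKP,SX}.

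\subsection{Perspectives}

We do not give an intrinsic description of the functions with finite rate at depth $L\ge3$. We also leave open whether the inclusion is strict for two hidden layers, or for $d\le2$, and we do not claim that $\kappa_d$ is optimal.

Our covering argument does not apply to the larger spaces defined by path norms \cite{EW,NN}, in which different neurons may use different features at no extra cost. It would be interesting to know whether these contain every function with finite rate, and whether gradient training reaches functions like the one in Corollary~\ref{cor:init}.

\section{Notation and basic facts}\label{sec:notation}

\subsection{General notation}

We write $|\cdot|$ for the Euclidean norm and for the cardinality of a finite set. For matrices, $\nor{\cdot}$ is the Frobenius norm and $\nor{\cdot}_{\op}$ the operator norm. The uniform norm is $\nor{\cdot}_\infty$. The ReLU $\sigma(t)=\max\{t,0\}$ acts on vectors componentwise. The letter $\cost$ denotes a finite positive constant that may change from one occurrence to the next.

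\subsection{Gaussian measures}

Besides the Sudakov--Fernique inequality and the standard bound on the operator norm of a Gaussian matrix \cite[Chapter 7]{Vershynin}, we use two facts.

The first is the following form of concentration \cite[Chapter 6]{Ledoux}. If $P$ is a Gaussian law with covariance $v\,\mathrm{Id}$, then for Borel sets $A,B$ of positive measure
\begin{equation}\label{eq:concentration}
\dist(A,B)\le\sqrt{2v\log(1/P(A))}+\sqrt{2v\log(1/P(B))}.
\end{equation}

The second is a special case of the dual Sudakov inequality \cite[Section 3.3]{LT}.

\begin{lemma}\label{lem:sudakov}
Let $A$ be a matrix with $N$ rows, each of norm at most $w$. For all $\lambda,\delta>0$, the set $\{A\xi:|\xi|^2\le\lambda\}$ has a $\delta$-net for the uniform norm with at most $\exp(\cost\,\lambda w^2\delta^{-2}\log(2N))$ elements, where $\cost$ is universal.
\end{lemma}

\subsection{Neural networks}

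Let $\beta=1$ if biases are present and $\beta=0$ otherwise. A network of depth $L\ge2$ is defined, for $x\in\cX$, by $u^{(0)}(x)=(x,1)/\sqrt{d+1}$ and
\begin{align*}
u^{(\ell)}(x)&=\sigma\big(W^{(\ell)}u^{(\ell-1)}(x)+b^{(\ell)}\big),\qquad \ell=1,\dots,L-1,\\
F_\theta(x)&=W^{(L)}u^{(L-1)}(x)+b^{(L)}\in\R .
\end{align*}
If $\beta=0$ all the $b^{(\ell)}$ vanish. The vector $\theta$ collects the free parameters. By a \emph{row} we mean the weights and the bias of one neuron. The representation cost is the lower semicontinuous envelope of the weight-decay penalty,
\[
R^{(L)}(f):=\sup_{\eps>0}\ \inf\Big\{\tfrac12|\theta|^2:\ \nor{F_\theta-f}_\infty<\eps\Big\},
\]
where the infimum runs over networks of depth $L$ and arbitrary finite widths.

Under the law $P_n$, all hidden layers have width $n$ and the entries of $\theta$ are independent centered Gaussian variables with variance $T/n$. For $T=1$, the homogeneity of $\sigma$ shows that $F_\theta$ is $n^{-1/2}$ times the output of a network with LeCun initialization, evaluated on $\cX\times\{1\}$. The biases of that network vanish if $\beta=0$ and have unit variance if $\beta=1$.

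We also need a Hilbert space of shallow networks. Let $\rho$ be the finite, compactly supported measure on pairs $(w,s)\in\R^d\times\R$ given by the sum of:
\begin{itemize}
\item surface measure times Lebesgue measure on $S^{d-1}\times[-\sqrt d,\sqrt d]$;
\item Lebesgue measure on each segment $\{e_i\}\times[0,1]$, $i=1,\dots,d$;
\item unit masses at $(e_1,0),\dots,(e_d,0)$ and at $(0,-1)$.
\end{itemize}
For $B\in C(\cX)$ set
\[
\nor{B}_\rho:=\inf\Big\{\nor{c}_{L^2(\rho)}:\ B(x)=\int c(w,s)\,\sigma(w\cdot x-s)\,d\rho(w,s)\ \text{ on }\cX\Big\}.
\]
By the Cauchy--Schwarz inequality, $\nor{B}_\infty\le\cost\nor{B}_\rho$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:sobolev}
There is $\cost=\cost(d)$ such that, for $u\in C_c^\infty(\R^d)$, $\varphi\in C^2([0,1])$ and $i=1,\dots,d$,
\begin{align*}
\nor{u}_\rho&\le\cost\Big(\nor{u}_\infty+\big\||\xi|^{(d+3)/2}\,\widehat u\big\|_{L^2}\Big),\\
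\nor{x\mapsto\varphi(x_i)}_\rho&\le\cost\big(\nor{\varphi}_\infty+\|\varphi''\|_{L^2}\big).
\end{align*}
\end{lemma}

\subsection{Large deviations}

For $f\in C(\cX)$ we define
\begin{equation}\label{eq:rate}
I^{(L)}_T(f):=\sup_{\eps>0}\ \limsup_{n\to\infty}\Big(-\frac1n\log P_n\big(\nor{F_\theta-f}_\infty<\eps\big)\Big).
\end{equation}
This function is lower semicontinuous. It equals the rate function whenever the LDP with speed $n$ holds \cite[Theorem 4.1.18]{DZ}, and in particular in the setting of \cite[Theorem 1.1]{MPPTT}. Our proofs use only the definition \eqref{eq:rate}.

Upper bounds on the rate come from a change of measure. We write $H(\cdot|\cdot)$ for the relative entropy.

\begin{lemma}\label{lem:change}
Let $f\in C(\cX)$, and let $Q_n$ be laws of $\theta$ with $H(Q_n|P_n)\le nr$. Assume that, under $Q_n$, the norms $\|W^{(\ell)}\|_{\op}$ and $|b^{(\ell)}|$ are bounded in probability, and that $F_\theta(x)\to f(x)$ in probability for every $x\in\cX$. Then $I^{(L)}_T(f)\le r$.
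\end{lemma}

\begin{proof}
The Lipschitz constant of $F_\theta$ is bounded in probability, so $\nor{F_\theta-f}_\infty\to0$ in probability. It remains to apply the entropy inequality
\[
-\log P_n(A)\le\frac{H(Q_n|P_n)+\log2}{Q_n(A)}
\]
to the event $A=\{\nor{F_\theta-f}_\infty<\eps\}$.
\end{proof}

\begin{remark}\label{rem:plant}
We say that a neuron is \emph{planted} with a deterministic vector $a$ if its row is translated by $a$. This costs $n|a|^2/(2T)$ in relative entropy. Given the previous layers, the random part of the row adds to the pre-activation at $x$ a centered Gaussian variable with variance $T(|u^{(\ell-1)}(x)|^2+\beta)/n$. Under the boundedness assumption of Lemma~\ref{lem:change}, this variable tends to zero in probability. Hence a planted neuron behaves asymptotically as if its row were equal to $a$.
\end{remark}

In the opposite direction, a finite rate bounds the distance from initialization.

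\begin{lemma}\label{lem:distance}
Let $I:=I^{(L)}_T(f)<\infty$ and $\eps>0$. With $P_n$-probability tending to one, there is $h$ such that $|h|\le\sqrt{2TI}+\eps$ and $\nor{F_{\theta+h}-f}_\infty<\eps$.
\end{lemma}

\begin{proof}
Let $A=\{\theta:\nor{F_\theta-f}_\infty<\eps\}$ and $B=\{\theta:\dist(\theta,A)\ge\sqrt{2TI}+\eps\}$, and use \eqref{eq:concentration} with $v=T/n$. For large $n$, the first term on its right-hand side is at most $\sqrt{2TI}+\eps/2$. Therefore $P_n(B)\le e^{-n\eps^2/(8T)}$.
\end{proof}

Corollary~\ref{cor:init} follows from this lemma and Theorem~\ref{thm:main}(a).

\section{Functions with finite rate}\label{sec:finite}

We first compare the two costs.

\begin{proof}[Proof of Proposition~\ref{prop:comparison}]
Given a finite network $\vartheta$, plant its rows, padded with zeros, in the first neurons of each layer. By Remark~\ref{rem:plant}, induction on the layers and Lemma~\ref{lem:change}, we have $T\,I^{(L)}_T(F_\vartheta)\le|\vartheta|^2/2$. Lower semicontinuity gives $T\,I^{(L)}_T\le R^{(L)}$.

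Suppose now that $T\,I^{(L)}_T(f)\le r$ along a sequence $T\downarrow0$. With probability tending to one, $\|W^{(\ell)}\|_{\op}+|b^{(\ell)}|\le4\sqrt T$ for every $\ell$. Choose $n$ and $\theta$ for which this holds together with the conclusion of Lemma~\ref{lem:distance}, with $\eps=T\le1$. Then $|h|\le\sqrt{2r}+T$. Since $\sigma$ is $1$-Lipschitz, induction on the layers gives $\nor{F_{\theta+h}-F_h}_\infty\le\cost(r,L)\sqrt T$. Thus $F_h\to f$ uniformly as $T\downarrow0$, and $R^{(L)}(f)\le r$. This proves the limit.

Finally, if $L=2$ there are at most $n(d+3)+1$ parameters. Hence $|\theta|\le\sqrt{T(d+3)}+\eps$ with probability tending to one. Using $\theta+h$ from Lemma~\ref{lem:distance} in the definition of $R^{(2)}$ gives the last inequality.
\end{proof}

The last argument breaks down for $L\ge3$, where $|\theta|$ has order $\sqrt n$. We now show that these many small random weights can be put to work.

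Let $\mu$ be the probability measure on $(-1/e,0)$ with density $2|z|^{-1}\log^{-3}(1/|z|)$, so that $\mu([-t,0])=\log^{-2}(1/t)$. Since $\int\log(1/|z|)\,d\mu(z)=2$, it has finite relative entropy with respect to every non-degenerate Gaussian law. For $t\ge0$ define
\[
\chi(t):=\EE\,\sigma(tG+Z),
\]
where $G$ is standard Gaussian and $Z$ is independent of $G$ with law $\mu$. The function $\chi$ is Lipschitz. Restricting the expectation to $\{G\ge2,\ Z\ge-t\}$, we get
\begin{equation}\label{eq:chi}
\chi(0)=0,\qquad \frac{t}{\cost\log^2(1/t)}\le\chi(t)\le t\quad\text{for }0<t\le1/e .
\end{equation}

\begin{proposition}[A random layer computes a norm]\label{prop:norm}
Let $(B_j)_{j\ge1}$ satisfy $\sum_j\nor{B_j}_\rho^2\le S<\infty$, and set
\[
f(x):=\chi\Big(\Big(\sum_j\sigma(B_j(x))^2\Big)^{1/2}\Big).
\]
Then $f\in C(\cX)$, and $I^{(L)}_T(f)\le\cost(d,L,T,S)$ for every $L\ge4$ and $T>0$.
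\end{proposition}

\begin{proof}
\textbf{Step 1: reduction to finitely many neurons.}
Represent $B_j$ by $c_j\in L^2(\rho)$, with $\sum_j\|c_j\|^2_{L^2(\rho)}\le S+1$. Up to a null set, partition the support of $\rho$ into finitely many sets $C_l$ of positive measure and small diameter, and pick $(w_l,s_l)\in C_l$. For $j\le J$ put
\[
\Phi_l(x):=\sqrt{\rho(C_l)}\,\sigma(w_l\cdot x-s_l),\qquad
c_{jl}:=\frac{1}{\sqrt{\rho(C_l)}}\int_{C_l}c_j\,d\rho,
\]
and $\Psi_j:=\sigma(\sum_lc_{jl}\Phi_l)$. Then $\sum_{j,l}c_{jl}^2\le S+1$. The weights that define $\Phi$, its uniform norm and its Lipschitz constant are bounded by $\cost(d)$.

The function $\sum_lc_{jl}\Phi_l$ differs from $B_j$ by at most $\cost\|c_j\|_{L^2(\rho)}$ times the mesh of the partition. Hence $\chi(|\Psi|)\to f$ uniformly as the mesh tends to zero and $J\to\infty$. By lower semicontinuity, it suffices to bound the rate of $\chi(|\Psi|)$ by a constant independent of the partition and of $J$.

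\textbf{Step 2: the change of measure.}
Under $Q_n$ the rows are independent, with the following laws.

In the first layer, we plant the neurons $\Phi_l$ and one neuron equal to the constant $1$. Every other row is conditioned on its pre-activation being non-positive on $\cX$. This event has probability at least $1/\cost(d)$, because the last coordinate of $u^{(0)}$ is a positive constant.

In the second layer, we plant the neurons $T^{-1/2}\Psi_j$ and one neuron equal to $1$. Consider any other row. On the vector $(\Phi(x),1,0,\dots,0)$, its pre-activation is $\sqrt{T/n}\,(g\cdot\Phi(x)+z)$, where $g$ is a standard Gaussian vector and $z$ is an independent centered Gaussian variable with variance $1+\beta$. We condition the row on the event
\begin{equation}\label{eq:dead}
\sup_{x\in\cX}g\cdot\Phi(x)+z\le0 .
\end{equation}
Since $\Phi$ is Lipschitz, the Sudakov--Fernique inequality, comparing with a linear Gaussian process on $\cX$, gives $\EE\sup_xg\cdot(\Phi(x)-\Phi(0))\le\cost(d)$. Also $\EE|g\cdot\Phi(0)|\le\cost(d)$. By Markov's inequality and the independence of $z$, the event \eqref{eq:dead} has probability at least $1/\cost(d)$.

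In the third layer, the pre-activation of the $i$-th row on the vector $(T^{-1/2}\Psi(x),1,0,\dots,0)$ is $n^{-1/2}(g_i\cdot\Psi(x)+z_i)$. Under $P_n$, the vector $g_i$ is standard Gaussian and $z_i$ is an independent centered Gaussian variable with variance $T(1+\beta)$. We give $z_i$ the law $\mu$ and keep the conditional law of the row given $z_i$.

In the fourth layer, we plant the first neuron with the unit vector $n^{-1/2}(1,\dots,1)$. In each later layer, we plant the first neuron with weight $1$ on the first neuron of the previous layer. All the other rows are unchanged.

Adding the contributions of the rows, we find $H(Q_n|P_n)\le\cost(d,L,T,S)\,n$.

\textbf{Step 3: convergence.}
Apart from the planted translations, only the biases and a fixed number of columns of each matrix have a modified law. Their entries have second moments $O(1/n)$. Hence the boundedness assumption of Lemma~\ref{lem:change} holds.

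Fix $x\in\cX$, and let $o(1)$ denote vectors whose Euclidean norm tends to zero in probability. By Remark~\ref{rem:plant}, $u^{(1)}(x)=(\Phi(x),1,0,\dots,0)+o(1)$. By the same remark, \eqref{eq:dead} and the bound on the operator norms,
\begin{align*}
u^{(2)}(x)&=\big(T^{-1/2}\Psi(x),1,0,\dots,0\big)+o(1),\\
u^{(3)}(x)&=n^{-1/2}\big(\sigma(g_i\cdot\Psi(x)+z_i)\big)_{i=1}^n+o(1).
\end{align*}
The first pre-activation of the fourth layer is therefore
\[
\frac1n\sum_{i=1}^n\sigma(g_i\cdot\Psi(x)+z_i)+o(1),
\]
which converges to $\chi(|\Psi(x)|)$ by the law of large numbers. The limit is non-negative, so any later layers transmit it unchanged. Lemma~\ref{lem:change} concludes the proof.
\end{proof}

We now construct the function in Theorem~\ref{thm:main}. For each integer $q\ge2$ let
\[
k=k_q:=2^{3q},\qquad M=M_q:=2^{(d+2)q},
\]
so that $M^3=k^{d+2}$, and set
\begin{equation}\label{eq:amplitude}
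\eps_q:=q^{-d-4}M^{-d/2}k^{-3/2}=q^{-d-4}M^{-s_d},\qquad s_d:=\frac d2+\frac{9}{2(d+2)} .
\end{equation}
Let $r_q:=1/(10q^2)$ and $x_q:=(1/q,0,\dots,0)$. The cubes $x_q+r_q\cX$ lie in $\cX$, and the larger cubes $x_q+r_q[-1,2]^d$ are pairwise disjoint. Let $\Gamma_q^\circ:=\{0,1/M,\dots,(M-1)/M\}^d$.

\begin{proposition}[Storing bits]\label{prop:bits}
For any maps $\omega_q:\Gamma_q^\circ\to\{0,1\}$, $q\ge2$, there is $f_\omega\in C(\cX)$ such that
\begin{equation}\label{eq:bits}
f_\omega(x_q+r_qy)=\chi(\eps_q)\,\omega_q(y)\qquad\text{for all }q\ge2,\ y\in\Gamma_q^\circ,
\end{equation}
and $I^{(L)}_T(f_\omega)\le\cost(d,L,T)$ for every $L\ge4$ and $T>0$.
\end{proposition}

\begin{proof}
Each point of $\Gamma_q^\circ$ can be written in a unique way as
\[
y_{a,b}=\frac ak+\frac bM,\qquad a\in\{0,\dots,k-1\}^d,\quad b\in\{0,\dots,M/k-1\}^d .
\]
We use one neuron for each $b$. Fix a smooth $\psi:\R\to[0,1]$ supported in $(-1/2,1/2)$ with $\psi(0)=1$, and let $\phi(y)=\prod_i\psi(y_i)$. Define
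\[
U_b(y):=\sum_a\omega_q(y_{a,b})\,\phi\big(k(y-y_{a,b})\big),\qquad
V_j(t):=\sum_{l=0}^{k-1}\psi\Big(M\Big(t-\frac lk-\frac jM\Big)\Big).
\]
Both functions take values in $[0,1]$. The first one carries the bits of the class $b$, and the second one is a com of narrow bumps. With $y=(x-x_q)/r_q$, set
\[
B_{q,b}(x):=\eps_q\Big(U_b(y)-\sum_{i=1}^d\big(1-V_{b_i}(y_i)\big)\Big).
\]

If $B_{q,b}(x)>0$, then $V_{b_i}(y_i)>0$ for every $i$. So, for some $a$, each coordinate of $y$ is at distance less than $1/(2M)$ from that of $y_{a,b}$. Consequently, at the point $x_q+r_qy_{a,b}$, all the $B_{q',b'}$ with $(q',b')\neq(q,b)$ are non-positive, while $B_{q,b}$ equals $\eps_q\omega_q(y_{a,b})$. The function
\[
f_\omega:=\chi\Big(\Big(\sum_{q,b}\sigma(B_{q,b})^2\Big)^{1/2}\Big)
\]
thus satisfies \eqref{eq:bits}.

It remains to bound the norms. As a function of $x$, $U_b$ has support of bounded volume, and its derivatives of order $m$ are bounded by $\cost(m,d)(k/r_q)^m$. By Plancherel's theorem, H\"older's inequality between integer orders and Lemma~\ref{lem:sobolev}, its $\rho$-norm is at most $\cost\,(k/r_q)^{(d+3)/2}$.

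As a function of $x_i$, $V_{b_i}$ has second derivative bounded by $\cost\,(M/r_q)^2$ and supported on a set of measure at most $r_qk/M$. Its $\rho$-norm is therefore at most
\[
\cost\,r_q^{-3/2}M^{3/2}k^{1/2}=\cost\,r_q^{-3/2}k^{(d+3)/2}.
\]
It follows that $\nor{B_{q,b}}_\rho\le\cost\,\eps_qq^{d+3}k^{(d+3)/2}$, and by \eqref{eq:amplitude}
\[
\sum_b\nor{B_{q,b}}_\rho^2\le\cost\,(M/k)^d\,\eps_q^2\,q^{2d+6}\,k^{d+3}=\cost\,q^{-2}.
\]
This is summable in $q$, and Proposition~\ref{prop:norm} applies.
\end{proof}

\begin{remark}
The sub-level sets of the rate function are compact by \cite{MPPTT}. Proposition~\ref{prop:bits} gives a lower bound on their size. For $L\ge4$ and $r$ large enough, the metric entropy of $\{I^{(L)}_T\le r\}$ in the uniform norm, at scale $\eps$, is at least $\eps^{-d/s_d+o(1)}$. For $d=3$ the exponent $d/s_d$ is $5/4$.
\end{remark}

\section{Networks with bounded norm}\label{sec:covering}

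Throughout this section $d\ge3$. We first isolate the structure of a bounded-norm network, then prove a covering bound, and finally deduce Theorem~\ref{thm:main}.

Let $\cD$ be the set of functions $p_1-p_2$, where $p_1,p_2:\cX\to[-1,1]$ are convex and $1$-Lipschitz. It is a compact, convex and symmetric subset of $C(\cX)$ that contains the constant $1$. Moreover $\sigma(\cD)\subseteq\cD$, because $\sigma(p_1-p_2)=\max\{p_1,p_2\}-p_2$.

The \emph{ellipsoid} generated by finitely many $u_i\in\cD$ and probability weights $\pi_i$ is
\[
\cH=\Big\{\sum_i\pi_ic_iu_i:\ \sum_i\pi_ic_i^2\le1\Big\}.
\]
It is contained in $\cD$, since $\sum_i\pi_i|c_i|\le1$. We say that $\cH$ has \emph{order} $0$ if the $u_i$ are affine. It has order $\ell\ge1$ if there is a single ellipsoid $\cH'$ of order $\ell-1$ such that $u_i=\sigma(B_i)$, with $B_i\in\cH'\cup\{1\}$, for all $i$.

\begin{lemma}\label{lem:ellipsoid}
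Let $\theta$ be a network of depth $L$, and let $x_0+r\cX\subseteq\cX$ with $r>0$. Then $y\mapsto F_\theta(x_0+ry)$ belongs to $\sqrt2\,\cN(\theta)\,\cH$ for some ellipsoid $\cH$ of order $L-1$.
\end{lemma}

\begin{proof}
Suppose that, as functions of $y$, the coordinates of $(u^{(\ell)},1)$ have the form $t_iu_i$ with $t_i\ge0$. Let $\tau_\ell^2=\sum_it_i^2$, and suppose that the $u_i$ with weights $\pi_i=t_i^2/\tau_\ell^2$ generate an ellipsoid $\cH_\ell$ of order $\ell$. This holds for $\ell=0$, with $\tau_0^2=2$.

For every row $w\ne0$ we then have $w\cdot(u^{(\ell)},1)\in\tau_\ell|w|\,\cH_\ell$, as one sees by taking $c_i=\tau_\ell w_i/(t_i|w|)$ whenever $t_i>0$. By the homogeneity of $\sigma$, the hypothesis holds for $\ell+1$, with
\[
1\le\tau_{\ell+1}^2=1+\tau_\ell^2\big(\|W^{(\ell+1)}\|^2+|b^{(\ell+1)}|^2\big)\le\tau_\ell^2\big(1+\|W^{(\ell+1)}\|^2+|b^{(\ell+1)}|^2\big).
\]
Taking for $w$ the output row gives the claim.
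\end{proof}

Let $K\le M$ be powers of two, and put
\[
\Gamma:=\{0,1/M,\dots,1\}^d,\qquad \cM:=\{1,2,4,\dots,K\},\qquad \Lambda:=1+\log_2M,
\]
so that $|\cM|\le\Lambda$. For $m\in\cM$, let $\Pi_m$ be piecewise multilinear interpolation at the nodes $\{0,1/m,\dots,1\}^d$. It does not increase the uniform norm. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:interp}
For $u\in\cD$ and $m\in\cM$,
\[
\nor{u-\Pi_mu}_\infty\le\frac{4d}m,\qquad \frac1{|\Gamma|}\sum_{y\in\Gamma}|u(y)-\Pi_mu(y)|\le\frac{4d}{m^2}.
\]
\end{lemma}

We measure errors outside an exceptional set $E\subseteq\Gamma$ and above a threshold $t\ge0$:
\[
\nor{u}_E^2:=\frac1{|\Gamma|}\sum_{y\in\Gamma\setminus E}u(y)^2,\qquad [u]_{t,E}:=\nor{\sigma(|u|-t)}_E .
\]
One has $[u+v]_{s+t,E}\le[u]_{s,E}+[v]_{t,E}$ and $\nor{u}_E\le t+[u]_{t,E}$. Set
\[
\delta_m:=m^{-(d+3)/2},\qquad \alpha:=\frac{12}{d+3}\le2 .
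\]
We write $A\lesssim A'$ if $A\le\cost\Lambda^{\cost}A'$, where $\cost$ depends only on $d$ and on the order $\ell$ under consideration.

A \emph{codebook} consists of a set $E\subseteq\Gamma$ and of finite non-empty sets $\cC_m\subseteq\cD$, $m\in\cM$. The choice of a codebook is the information shared by all the neurons of a layer, and the choice of an element of $\cC_m$ describes one neuron.

\begin{proposition}[Covering bound]\label{prop:cover}
For every $\ell\ge0$ there is a family $\mathfrak F_\ell$ of codebooks, with $\log|\mathfrak F_\ell|\lesssim K^d$, such that:
\begin{enumerate}
\item[(i)] each codebook satisfies $|E|\le\cost(d,\ell)|\Gamma|/\Lambda$, and $\log|\cC_m|\lesssim m^d$ for all $m\in\cM$;
\item[(ii)] for every ellipsoid $\cH$ of order $\ell$, and every finitely supported measure $\nu$ on $\cH$ with mass at most one, some codebook satisfies
\begin{equation}\label{eq:cover}
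\int\min_{v\in\cC_m}[B-v]^2_{2\delta_m,E}\,d\nu(B)\lesssim K^{-\alpha}m^{-d}\qquad\text{for all }m\in\cM .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We argue by induction on $\ell$. For $\ell=0$ one codebook is enough: take $E=\emptyset$, and let $\cC_m$ be a $\delta_m$-net of the set of affine elements of $\cD$.

Let $\ell\ge1$, and let $\cH$ be generated by $\pi_i$ and $\sigma(B_i)$, with $B_i\in\cH'\cup\{1\}$. Choosing coefficients for each atom, we regard $\nu$ as a measure on vectors $c$ with $\sum_i\pi_ic_i^2\le1$. We write $B_c=\sum_i\pi_ic_i\sigma(B_i)$.

\textbf{Step 1: decomposition of the neurons by scales.}
The numbers $\nu_i':=\pi_i\int c_i^2\,d\nu$ have sum at most one. Apply the inductive hypothesis to the measure that gives mass $\nu_i'$ to each $B_i\in\cH'$. We obtain a codebook $(E',(\cC'_j)_{j\in\cM})$, and we add the constant $1$ to each $\cC_j'$. There are then $v_{i,j}\in\cC'_j$ with
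\begin{equation}\label{eq:old}
\sum_i\nu_i'\,[B_i-v_{i,j}]^2_{2\delta_j,E'}\lesssim K^{-\alpha}j^{-d}\qquad\text{for all }j\in\cM .
\end{equation}
Set $\Delta_{i,1}:=\sigma(v_{i,1})$, and $\Delta_{i,j}:=\sigma(v_{i,j})-\sigma(v_{i,j/2})$ for $j\ge2$. These functions belong to $2\cD$, and
\begin{equation}\label{eq:telescope}
B_c=e_c+\sum_{j\in\cM}\sum_i\pi_ic_i\Delta_{i,j},\qquad e_c:=\sum_i\pi_ic_i\big(\sigma(B_i)-\sigma(v_{i,K})\big).
\end{equation}
By Jensen's inequality and \eqref{eq:old}, and since $\alpha\le3$,
\begin{equation}\label{eq:remainder}
\int\nor{e_c}_{E'}^2d\nu\le\sum_i\nu_i'\nor{B_i-v_{i,K}}^2_{E'}\lesssim\delta_K^2+K^{-\alpha-d}\lesssim K^{-\alpha-d}.
\end{equation}

\textbf{Step 2: removal of the low frequencies.}
Let $t_1:=2$, and $t_j:=2\delta_j+2\delta_{j/2}$ for $j\ge2$, so that $t_j\le\cost\,\delta_j$. Let $\Delta^\flat_{i,j}$ be the truncation of $\Delta_{i,j}$ to $[-t_j,t_j]$, that is,
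\[
\Delta^\flat_{i,j}=\sigma(\Delta_{i,j}+t_j)-\sigma(\Delta_{i,j}-t_j)-t_j .
\]
This formula shows that $\Delta^\flat_{i,j}\in\cost\,\cD$. For $j=1$ the truncation has no effect. For $j\ge2$ we have $|\Delta_{i,j}|\le|B_i-v_{i,j}|+|B_i-v_{i,j/2}|$, so \eqref{eq:old} gives
\begin{equation}\label{eq:overflow}
\sum_i\nu_i'\,\|\Delta_{i,j}-\Delta^\flat_{i,j}\|_{E'}^2=\sum_i\nu_i'\,[\Delta_{i,j}]^2_{t_j,E'}\lesssim K^{-\alpha}j^{-d}.
\end{equation}

Let $m\in\cM$. The function $|\Delta^\flat_{i,j}-\Pi_m\Delta^\flat_{i,j}|$ is bounded by $2t_j$, and by Lemma~\ref{lem:interp} its mean over $\Gamma$ is at most $\cost\,m^{-2}$. Therefore
\begin{align*}
\|\Delta^\flat_{i,j}-\Pi_m\Delta^\flat_{i,j}\|_{E'}^2&\le\cost\min\{\delta_j^2,\ \delta_jm^{-2}\}\\
&=\cost\,j^{-d}\min\{j^{-3},\ j^{(d-3)/2}m^{-2}\}\le\cost\,j^{-d}m^{-\alpha}.
\end{align*}
For the last inequality, use the first term of the minimum if $j\ge m^{4/(d+3)}$. Otherwise use the second term and $d\ge3$. Combining this with \eqref{eq:overflow}, we find that the functions $Y_{i,j,m}:=\Delta_{i,j}-\Pi_m\Delta^\flat_{i,j}$ satisfy
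\begin{equation}\label{eq:variance}
\sum_i\nu_i'\nor{Y_{i,j,m}}_{E'}^2\lesssim j^{-d}m^{-\alpha}.
\end{equation}

\textbf{Step 3: one sample for the whole layer.}
For each $j\in\cM$, draw $N_j:=(K/j)^d$ indices $i(j,1),\dots,i(j,N_j)$ with law $\pi$, all independent. Let $c_i^{(j)}:=c_i1_{\{c_i^2\le N_j\}}$ and
\[
Z_{j,m}(c):=\sum_i\pi_ic_iY_{i,j,m}-\frac1{N_j}\sum_{l=1}^{N_j}c^{(j)}_{i(j,l)}Y_{i(j,l),j,m}.
\]
Fix $c$ and $y\in\Gamma$. The variance of $Z_{j,m}(c)(y)$ is at most $N_j^{-1}\sum_i\pi_ic_i^2Y_{i,j,m}(y)^2$. Its squared mean obeys the same bound, by the Cauchy--Schwarz inequality and because $\pi(\{i:c_i^2>N_j\})\le1/N_j$. Hence \eqref{eq:variance} gives
\[
\EE\int\nor{Z_{j,m}(c)}_{E'}^2d\nu\lesssim K^{-d}m^{-\alpha}.
\]

Next consider the vector $\xi(c):=\big(N_j^{-1/2}c^{(j)}_{i(j,l)}\big)_{j,l}$. The quantity $|\xi(c)|^2$ is a sum of independent variables with values in $[0,1]$, and its mean is at most $\Lambda$. Since $e^t\le1+2t$ on $[0,1]$, we have $\EE\,e^{|\xi(c)|^2}\le e^{2\Lambda}$. With $\lambda:=(2d+2)\Lambda$, the event $\{|\xi(c)|^2>\lambda\}$ thus has probability at most $M^{-2d}$.

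There are at most $\Lambda^2$ pairs $(j,m)$. By Fubini's theorem and Markov's inequality, we can fix a realization of the sample such that, for all $j,m\in\cM$,
\begin{equation}\label{eq:sample}
\int\nor{Z_{j,m}(c)}_{E'}^2d\nu\lesssim K^{-d}m^{-\alpha},\qquad \nu\big(|\xi(c)|^2>\lambda\big)\lesssim M^{-2d}.
\end{equation}

Let $A_m$ be the matrix, with rows indexed by $\Gamma$, whose columns are the functions $N_j^{-1/2}(\mathrm{Id}-\Pi_m)\Delta_{i(j,l),j}$. In \eqref{eq:telescope} we write $\Delta=Y+\Pi_m\Delta^\flat$, and in the sampled terms we write $Y=(\mathrm{Id}-\Pi_m)\Delta+\Pi_m(\Delta-\Delta^\flat)$. This gives, on $\Gamma$,
\begin{equation}\label{eq:decomposition}
B_c=p_{c,m}+A_m\xi(c)+e_{c,m},
\end{equation}
where $e_{c,m}:=e_c+\sum_jZ_{j,m}(c)$ and
\[
p_{c,m}:=\Pi_m\sum_{j\in\cM}\Big(\sum_i\pi_ic_i\Delta^\flat_{i,j}+\frac1{N_j}\sum_{l=1}^{N_j}c^{(j)}_{i(j,l)}\big(\Delta_{i(j,l),j}-\Delta^\flat_{i(j,l),j}\big)\Big).
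\]
If $|\xi(c)|^2\le\lambda$, then $\nor{p_{c,m}}_\infty\le4\Lambda(1+\sqrt\lambda)$. By \eqref{eq:remainder} and \eqref{eq:sample},
\begin{equation}\label{eq:error}
\int\nor{e_{c,m}}_{E'}^2d\nu\lesssim K^{-d}m^{-\alpha}\le K^{-\alpha}m^{-d}.
\end{equation}
The last inequality holds because $m\le K$ and $\alpha\le d$. It is what closes the induction with no loss in the exponent.

\textbf{Step 4: the new codebook.}
Let $w_m(y)$ be the norm of the row $y$ of $A_m$. By the two bounds of Lemma~\ref{lem:interp}, the mean of $w_m^2$ over $\Gamma$ is at most $\cost\Lambda m^{-3}$. Define
\[
E:=E'\cup\bigcup_{m\in\cM}\big\{y\in\Gamma:\ w_m(y)^2>\Lambda^3m^{-3}\big\}.
\]
By Markov's inequality, $|E|\le|E'|+\cost|\Gamma|/\Lambda$.

Consider the functions $p+A_m\xi$ on $\Gamma\setminus E$, where $p$ lies in the range of $\Pi_m$, $\nor{p}_\infty\le4\Lambda(1+\sqrt\lambda)$ and $|\xi|^2\le\lambda$. We round the $(m+1)^d$ nodal values of $p$, and apply Lemma~\ref{lem:sudakov} to the rows of $A_m$ outside $E$. This yields a $\delta_m$-net $\mathcal Z_m$ of these functions, for the uniform norm on $\Gamma\setminus E$, with
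\[
\log|\mathcal Z_m|\lesssim m^d+m^{-3}\delta_m^{-2}=2m^d .
\]
For each $z\in\mathcal Z_m$, choose $v(z)\in\cD$ minimizing $[v-z]_{\delta_m,E}$. Let $\cC_m:=\{v(z):z\in\mathcal Z_m\}$. Property (i) holds.

If $|\xi(c)|^2\le\lambda$, then \eqref{eq:decomposition} provides $z\in\mathcal Z_m$ with $[B_c-z]_{\delta_m,E}\le\nor{e_{c,m}}_{E'}$. Since $B_c\in\cD$, the minimality of $v(z)$ gives
\[
[B_c-v(z)]_{2\delta_m,E}\le2\nor{e_{c,m}}_{E'} .
\]
For the remaining $c$ the error is at most $4$. By \eqref{eq:sample}, their measure is $\lesssim M^{-2d}\le K^{-\alpha}m^{-d}$. Together with \eqref{eq:error}, this proves \eqref{eq:cover}.

\textbf{Step 5: counting the codebooks.}
We make the choices in Step 4 by a fixed rule. The new codebook then depends only on the old one and on the sampled functions $\Delta_{i(j,l),j}$. Each of these is determined by at most two elements of $\cC'_j\cup\cC'_{j/2}$. Hence the family $\mathfrak F_\ell$ of all the codebooks obtained in this way satisfies
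\[
\log|\mathfrak F_\ell|\lesssim\log|\mathfrak F_{\ell-1}|+\sum_{j\in\cM}N_j\,j^d\lesssim K^d .\qedhere
\]
\end{proof}

We can now combine Propositions~\ref{prop:bits} and~\ref{prop:cover}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the values $\omega_q(y)$ be independent fair bits, and let $f=f_\omega$. By Proposition~\ref{prop:bits}, property (a) holds for every realization. We show that (b) holds almost surely. It suffices to consider networks with biases, since they include those without. Set
\[
\gamma:=\frac{d+\alpha}2-s_d=\frac6{d+3}-\frac9{2(d+2)}=\frac{3(d-1)}{2(d+2)(d+3)}>0,
\]
and note that $\gamma/s_d=\kappa_d$. Fix a depth $L'$ and a rational $\gamma'\in(0,\gamma)$. Choose $\eta\in(0,1)$ such that
\begin{equation}\label{eq:eta}
(1-\eta)(s_d+\gamma)>s_d+\gamma' .
\end{equation}
For $M=M_q$, let $K$ be the largest power of two not exceeding $M^{1-\eta}$, and let $\chi_q:=\chi(\eps_q)$. By \eqref{eq:chi} and \eqref{eq:amplitude}, $\chi_q=M^{-s_d+o(1)}$ as $q\to\infty$.

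Call the scale $q$ \emph{bad} if some network of depth $L'$, with $\cN(\theta)\le M^{\gamma'}$, satisfies
\begin{equation}\label{eq:bad}
|F_\theta(x_q+r_qy)-\chi_q\omega_q(y)|\le\chi_q/4\qquad\text{for all }y\in\Gamma_q^\circ .
\end{equation}
Suppose that $q$ is bad. By Lemma~\ref{lem:ellipsoid}, $F_\theta(x_q+r_q\,\cdot)=\sqrt2M^{\gamma'}B$, where $B$ belongs to an ellipsoid of order $L'-1$. Apply Proposition~\ref{prop:cover} with $m=K$ and with $\nu$ the unit mass at $B$. We obtain a pair $(E,v)$ such that $|E|=o(M^d)$ and
\[
\nor{B-v}_E\lesssim\delta_K+K^{-(d+\alpha)/2}\lesssim M^{-(1-\eta)(s_d+\gamma)} .
\]
The pair belongs to a list that does not depend on $\omega$ or $\theta$. The logarithm of the size of this list is $\lesssim K^d$, hence $o(M^d)$.

Define $\widehat\omega(y):=1$ if $\sqrt2M^{\gamma'}v(y)>\chi_q/2$, and $\widehat\omega(y):=0$ otherwise. By \eqref{eq:bad}, at every $y\in\Gamma_q^\circ$ where $\widehat\omega(y)\neq\omega_q(y)$ we have $\sqrt2M^{\gamma'}|B(y)-v(y)|\ge\chi_q/4$. By Chebyshev's inequality and \eqref{eq:eta}, the number of such points is at most
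\[
|E|+32\,|\Gamma|\,M^{2\gamma'}\chi_q^{-2}\nor{B-v}_E^2=o(M^d).
\]

Thus $\omega_q$ lies within Hamming distance $o(M^d)$ of one of $\exp(o(M^d))$ fixed patterns. This leaves $\exp(o(M^d))$ possibilities out of $2^{M^d}$. For large $q$, the scale $q$ is therefore bad with probability at most $2^{-M^d/2}$. By the Borel--Cantelli lemma, almost surely there are only finitely many bad scales for each pair $(L',\gamma')$. We fix such a realization.

Given $L'$ and $\kappa<\kappa_d$, choose a rational $\gamma'\in(\kappa s_d,\gamma)$. For small $\eps$, let $q$ be the largest index with $\chi_q/4\ge\eps$. Then $q\to\infty$ as $\eps\to0$, and $\eps>\chi_{q+1}/4=M_q^{-s_d+o(1)}$. By \eqref{eq:bits}, a network with $\nor{F_\theta-f}_\infty\le\eps$ satisfies \eqref{eq:bad}. If $\eps$ is small enough, the scale $q$ is not bad, and so
\[
\cN(\theta)>M_q^{\gamma'}\ge\eps^{-\kappa}.
\]
Finally, $\cN(\theta)\le(1+|\theta|^2)^{L'/2}$, which gives $R^{(L')}(f)=\infty$.
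\end{proof}

\appendix

\section{Proofs of Lemmas~\ref{lem:sobolev} and~\ref{lem:interp}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sobolev}]
The atoms of $\rho$ represent the functions $x_1,\dots,x_d$ and $1$ on $\cX$. Hence $\nor{a}_\rho\le\cost\nor{a}_\infty$ for affine $a$. It follows that, if $B-B'$ is affine on $\cX$,
\begin{equation}\label{eq:affine}
\nor{B}_\rho\le\cost\big(\nor{B}_\infty+\|B'\|_\rho\big).
\end{equation}
By Taylor's formula, $\varphi(x_i)-\int_0^1\varphi''(s)\sigma(x_i-s)\,ds$ is affine, which gives the second inequality of the lemma.

For the first one, Fourier inversion in polar coordinates gives
\[
u(x)=\int_{S^{d-1}}u_w(w\cdot x)\,dw,\qquad u_w(t):=\frac1{2(2\pi)^d}\int_\R\widehat u(\tau w)\,|\tau|^{d-1}e^{i\tau t}\,d\tau ,
\]
where each $u_w$ is real and smooth. By Plancherel's theorem,
\begin{align*}
\int_{S^{d-1}}\int_\R|u_w''(s)|^2\,ds\,dw&=\cost\int_{S^{d-1}}\int_\R|\widehat u(\tau w)|^2|\tau|^{2d+2}\,d\tau\,dw\\
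&=\cost\int_{\R^d}|\widehat u(\xi)|^2|\xi|^{d+3}\,d\xi .
\end{align*}
Since $|w\cdot x|\le\sqrt d$ on $\cX$, Taylor's formula shows that $u$ differs from
\[
x\mapsto\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}u_w''(s)\,\sigma(w\cdot x-s)\,ds\,dw
\]
by an affine function. We conclude by \eqref{eq:affine}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $p$ be convex and $1$-Lipschitz, and assume first that $d=1$. On an interval between consecutive nodes, the interpolation error is at most $1/m$ times the increment of $p'$ over the open interval. These increments add up to at most $2$, and each open interval contains at most a fraction $1/m$ of $\Gamma$. Hence the error is at most $2/m$, and its mean is at most $2/m^2$.

In general, let $\Pi^{(i)}$ be interpolation in the $i$-th variable. Then
\[
\Pi_mp-p=\sum_{i=1}^d(\Pi^{(i)}-\mathrm{Id})\,\Pi^{(i-1)}\cdots\Pi^{(1)}p .
\]
On a line parallel to $e_i$, the function $\Pi^{(i-1)}\cdots\Pi^{(1)}p$ is a convex combination of restrictions of $p$ to parallel lines, so it is convex and $1$-Lipschitz. The one-dimensional bounds therefore apply to each of the $d$ terms. Writing $u=p_1-p_2$ gives the claim.
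\end{proof}

\end{document}
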